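# The Optimal Approximation Ratio for Simultaneous Clustering and Training in Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of splitting a dataset among $K$ models and training each model on its share, so that the total regularized loss is minimized. Let $\rho=L^2/(4\lambda\ell_{\min})$, where $L$ is the Lipschitz constant of the loss, $\lambda$ is the regularization coefficient and $\ell_{\min}$ is the smallest regularized loss of an instance. Sangani et al. (2023) prove an approximation factor that is at least $(1+12\rho)^2$. Put $\beta=\rho$ for $\rho\le1$ and $\beta=2\sqrt\rho-1$ for $\rho\ge1$. We give a deterministic polynomial time algorithm with factor $1+\beta/e$, provided that the models agree when their parameters are zero. We also prove that every smaller constant factor is NP-hard, for every $\rho>0$. Without the proviso we obtain the factor $1+\beta$, whose excess over one is within a factor $e$ of optimal.

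## 1. Introduction

A mixture of predictors can be fitted to heterogeneous data without positing how the data arose: one chooses a partition and one model per part so as to minimize the training loss. Sangani et al. (2023) formulate this task for components with possibly different architectures and solve it with an algorithm called PRESTO. Their main result (their Theorem 4) is the approximation factor $1/[(1-\kappa_G)\alpha_G^2]$, where $\alpha_G$ and $\kappa_G$ are explicit bounds on the approximate submodularity and the curvature of the objective. This factor grows at least quadratically in $1/\lambda$, it deteriorates when the instances differ in difficulty, and no hardness of approximation accompanies it.

### 1.1. Present Work

We determine the best factor that polynomial time allows. Our contributions are as follows.

**A guarantee without curvature.** We bound how much training can reduce the loss of one instance. This lowers the factor to $1+\beta$ for arbitrary architectures (Theorem 2).

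**Design of an optimal algorithm.** We present PRIMO (price-based mixture optimization), which attains $1+\beta/e$ when the components agree at the origin (Theorem 4). The factor carries no additional $\varepsilon$. The main obstacle is to optimize one model when every instance has a price. We show that a band of prices can be excluded at no cost in the rounding. For the remaining prices, either a coarsely trained model is good enough, or a single instance identifies a suitable training set.

**Matching hardness.** The factor $1+\beta/e-\varepsilon$ is NP-hard for all $\rho,\varepsilon>0$. An excess of order $\beta$ is unavoidable even when all components share one architecture (Theorem 6). For fixed $K$ and $\rho$, in contrast, there is an approximation scheme (Proposition 5).

### 1.2. Related Work

**Mixtures without a generative model.** The closest work is Sangani et al. (2023), whose analysis builds on Iyer et al. (2013). Pal et al. (2022) and Ghosh (2026) prove convergence of iterative methods under initialization and separation conditions. Bose et al. (2023) and Ding et al. (2024) extend $k$-means++ to more general losses. For a shared architecture and smooth, strongly convex losses with condition number $\chi$, Ding et al. approximate the excess over the per-instance minima within $O(\chi^2\log K)$. That bound can be smaller than ours on well-clustered data. Ours needs neither smoothness nor a shared architecture, and does not depend on $K$.

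**Allocation and coverage.** In terms of gains, our task is a segmentation problem (Kleinberg et al., 2004). Prices and independent rounding give $1-1/e$ for fractionally subadditive welfare when an exact demand oracle is available (Dobzinski & Schapira, 2006; Feige, 2009). We follow that scheme, but have no such oracle. We also borrow partial enumeration (Khuller et al., 1999) and the solution of linear programs by no-regret updates (Arora et al., 2012). Candidate models built from small samples are standard in clustering (Inaba et al., 1994; Kumar et al., 2010).

**Hardness.** Our reductions start from theorems of Chan (2016) and Petrank (1994). The second resembles the reduction from vertex cover to $k$-means of Awasthi et al. (2015).

## 2. Problem Formulation

We fix the notation, state the problem, and then express the earlier guarantee in terms of $\rho$.

### 2.1. Notations

The training instances $(\boldsymbol x_i,y_i)$ are indexed by $D=[N]$, and the components are $h_{\theta_1},\dots,h_{\theta_K}$ with $\theta_k\in\mathbb R^{d_k}$. We write
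$$\ell_{ik}(\theta_k)=\ell(h_{\theta_k}(\boldsymbol x_i),y_i),\qquad f_{ik}(\theta)=\ell_{ik}(\theta)+\lambda\|\theta\|^2 .$$
Throughout, $x_+=\max(x,0)$ and $\tau=1-1/e$.

### 2.2. Problem Statement

**Objective.** We seek a partition $\mathbb S=(S_1,\dots,S_K)$ of $D$ that minimizes
$$G(\mathbb S)=\sum_{k}\min_{\theta}\sum_{i\in S_k}f_{ik}(\theta).\tag{1}$$
The optimal value $\mathrm{OPT}$ is also the minimum of $F(\Theta)=\sum_i\min_kf_{ik}(\theta_k)$ over $\Theta=(\theta_1,\dots,\theta_K)$. Sending each instance to its best component turns any $\Theta$ into a partition with $G(\mathbb S)\le F(\Theta)$.

**Assumptions.** We are given $L,\lambda,\ell_{\min}>0$ such that, for all $i$ and $k$:

1. $\ell_{ik}$ is nonnegative and $L$-Lipschitz;
2. $\ell_{ik}+\frac\lambda2\|\cdot\|^2$ is convex;
3. $f_{ik}\ge\ell_{\min}$.

Sangani et al. assume $\lambda>-\varepsilon_{\min}$, where $\varepsilon_{\min}$ is the least Hessian eigenvalue of the losses. This implies the second condition. Running times count arithmetic operations and evaluations of losses and subgradients. We set
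$$\rho=\frac{L^2}{4\lambda\ell_{\min}},\qquad r=\min(1,\rho^{-1/2}),\qquad\beta=\rho(2r-r^2).$$
If losses may be negative, the same proofs give Theorems 2, 4 and 6(1) with $r=1$ and $\beta=\rho$ for all $\rho$.

### 2.3. Connection with the Guarantee of PRESTO

Take $\ell_{\min}$ as large as possible, so that it is the quantity $\ell_{\min,\min}$ of Sangani et al. A Lipschitz function on $\mathbb R^d$ cannot be strongly convex, so $\varepsilon_{\min}\le0$. Their Theorem 2 therefore has
$$\frac1{\alpha_G}=1+\frac1{\ell_{\min}}\left(\frac{2L^2}{\lambda+\varepsilon_{\min}/2}+\frac{\lambda L^2}{(\lambda+\varepsilon_{\min}/2)^2}\right)\ge1+12\rho .$$
Hence their factor is at least $(1+12\rho)^2/(1-\kappa_G)$. The size-dependent refinement in their appendix is at least $1/\alpha_G\ge1+12\rho$. Since $\beta\le\rho$, our factors improve on both for every $\rho$.

## 3. PRIMO: A Framework for Solving the Training Problem (1)

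We first characterize what training can gain on one instance, and then build the algorithm on that characterization. From now on we measure parameters in units of $L/(2\lambda)$ and losses in units of $L^2/(4\lambda)$. Then $L=2$, $\lambda=1$, $\ell_{\min}=1/\rho$, and
$$\beta f_{ik}\ge2r-r^2\ge r.\tag{2}$$

**Definition 1.** **(1) Gain, slack and discounted gain:** These are, respectively,
$$\gamma_{ik}(\theta)=f_{ik}(0)-f_{ik}(\theta),\qquad s_{ik}=\beta f_{ik}-\gamma_{ik},\qquad u_{ik}=\gamma_{ik}-s_{ik}/2 .$$
**(2) Anchoring:** The problem is *anchored* if $b_i=\ell_{ik}(0)$ does not depend on $k$.

Anchoring holds when all components make the same prediction at $\theta=0$. This covers shared architectures, linear models, and networks whose output is produced by a trainable affine layer.

### 3.1. Representation of (1) as a Gain Maximization Task

**Theoretical characterization.** Let $B=\{\theta:\|\theta\|\le6r\}$, and let $a_{ik}$ minimize $\tilde f_{ik}=\ell_{ik}+\|\cdot\|^2/r$. The next theorem shows that the slack is nonnegative and can be small only near $a_{ik}$ (proven in Appendix A.1).

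**Theorem 2.** *The following hold with or without anchoring.*

1. *Rigidity: $a_{ik}\in B$, and $s_{ik}(\theta)\ge\tilde f_{ik}(\theta)-\tilde f_{ik}(a_{ik})\ge\|\theta-a_{ik}\|^2/(2r)$ for all $\theta$.*
2. *Localization: if $u_{ik}(\theta)>0$, then $\theta\in B$.*
3. *Approximation: assigning each $i$ to a component $k$ with the least $\min_\theta f_{ik}(\theta)$ gives $G(\mathbb S)\le(1+\beta)\,\mathrm{OPT}$.*

The assignment in part 3 is the first iteration of PRESTO, on which the guarantee of Sangani et al. also rests.

**Gains in the anchored case.** Under anchoring,
$$F(\Theta)=\sum_ib_i-\sum_i\max_k\gamma_{ik}(\theta_k).\tag{3}$$
Put $w_i=\beta b_i/(1+\beta)$. The inequality $s_{ik}\ge0$ says that $b_i\le(1+\beta)f_{ik}$, so for all $k$ and $\theta$,
$$u_{ik}(\theta)\le\gamma_{ik}(\theta)\le w_i\le\beta f_{ik}(\theta).\tag{4}$$

### 3.2. PRIMO: The Approximation Algorithm

Fix $\eta=10^{-7}$, $t=10^{18}$ and $J=10^6K^4$. We have not optimized these values.

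**Computation of seeds.** The routine $\mathrm{GD}(\phi_1,\dots,\phi_n)$ starts at $\xi_1=0$. It obtains $\xi_{j+1}$ from $\xi_j$ by a subgradient step on $\phi_j$, with step size $6r/(14\sqrt n)$, followed by projection onto $B$. It returns the average of $\xi_1,\dots,\xi_n$.

The *seed set* $C_k$ consists of $0$ and the vectors $\mathrm{GD}(f_{i_1k},\dots,f_{i_tk})$ for all $(i_1,\dots,i_t)\in D^t$. We also let $\hat a_{ik}$ be the output of GD on $t$ copies of $\tilde f_{ik}$.

**Computation of demands.** The routine $\mathrm{Demand}(k,\omega,\pi)$ receives weights $\omega_i$ and thresholds $\pi_i$ for the instances in a set $A\subseteq D$. For each $j\in D$ it forms
$$T_j=\{i\in A:\gamma_{ik}(\hat a_{jk})\ge\pi_i+r/50\}.$$
If $T_j$ has positive weight, it runs GD on $J$ copies of the $\omega$-weighted average of $f_{ik}$ over $T_j$. Among these outputs and the seeds in $C_k$, it returns one that maximizes $\sum_{i\in A}\omega_i(\gamma_{ik}(\theta)-\pi_i)_+$. The result competes with the discounted gain of every model (proven in Appendix A.2).

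**Proposition 3.** *Let the problem be anchored, and let $0\le\omega_i\le1$ and $0\le\pi_i\le(1-e^{-2})w_i$ for $i\in A$. Then the output $\theta$ of Demand satisfies, for every $\theta^*$,*
$$\sum_{i\in A}\omega_i(\gamma_{ik}(\theta)-\pi_i)_+\ge\sum_{i\in A}\omega_i(u_{ik}(\theta^*)-\pi_i)_+-\frac{84rN}{\sqrt J}.$$

**Restricted prices.** To keep the thresholds in this range, we let a price above $\tau$ lower the weight of an instance and leave its threshold fixed. For $x,p\in[0,1]$, define
$$\omega(p)=\min\{1,e(1-p)\},\qquad\psi(x,p)=\omega(p)\,(x-\min(p,\tau))_+ .$$

**Algorithm 1: PRIMO**

1. If $K\le2$, return the partition induced by the tuple in $C_1\times\dots\times C_K$ with the least $F$.
2. For all distinct $k_0,k_1,k_2\in[K]$ and all $\theta_{k_1}\in C_{k_1}$, $\theta_{k_2}\in C_{k_2}$:
   - **(a)** Set $\theta_{k_0}=0$, $Q=[K]\setminus\{k_0,k_1,k_2\}$ and $z_i=\max_{k\notin Q}\gamma_{ik}(\theta_k)\ge0$. Let $A=\{i:z_i<\tau w_i\}$. For $i\in A$, set $W_i=w_i-z_i$ and $p_i^1=0$.
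   - **(b)** For $n=1,\dots,J$:
     - For $i\in A$, set $\omega_i=\omega(p_i^n)$ and $\pi_i=z_i+W_i\min(p_i^n,\tau)$.
     - For $k\in Q$, set $\theta_k^n=\mathrm{Demand}(k,\omega,\pi)$ and $X_{ik}^n=(\gamma_{ik}(\theta_k^n)-z_i)_+/W_i$.
     - Obtain $p_i^{n+1}$ from $p_i^n$ by a subgradient step on $H_i^n(p)=p+\sum_{k\in Q}\psi(X_{ik}^n,p)$, with step size $1/(K\sqrt J)$, followed by projection onto $[0,1]$.
   - **(c)** Regard the $\theta_k$, $k\in Q$, as independent uniform draws from the lists $(\theta_k^1,\dots,\theta_k^J)$. Fix them one at a time, each time minimizing the conditional expectation of $F$. Record the resulting $\Theta$.
3. Return the partition induced by the recorded $\Theta$ with the least $F$.

**Outline of PRIMO (Alg. 1).** Component $k_0$ stays at the origin and receives the instances on which no other component has a gain. Guessing two valuable components $k_1,k_2$ pays for this sacrifice. The prices steer the remaining components toward poorly served instances.

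**Approximation guarantee.** Our main result is the following (proven in Appendix A.4).

**Theorem 4.** *On every anchored problem, Algorithm 1 returns a partition $\widehat{\mathbb S}$ with*
$$G(\widehat{\mathbb S})\le\Big(1+\frac\beta e\Big)\mathrm{OPT}.$$
*The algorithm is deterministic. Its running time is bounded by a polynomial in $N$, $K$ and $\max_kd_k$ that does not depend on $L$, $\lambda$ or $\ell_{\min}$.*

**Discussion on the quality of the guarantee.** The factors compare as follows.

| $\rho$ | Sangani et al., Theorem 4 (at least) | $1+\beta$ | $1+\beta/e$ |
|---|---|---|---|
| 0.1 | 4.84 | 1.1 | 1.037 |
| 1 | 169 | 2 | 1.368 |
| 100 | 1,442,401 | 20 | 7.99 |

The degree of the polynomial in Theorem 4 is enormous. The theorem locates the complexity threshold, and we do not propose Algorithm 1 for practical use. The factor $1+\beta$ needs only $NK$ single-instance trainings to find its partition.

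For few components, the standard technique of guessing the labels of a sample gives an approximation scheme (proven in Appendix A.5).

**Proposition 5.** *Let $\varepsilon>0$ and $M=\lceil64K\rho/\varepsilon\rceil$. With or without anchoring, the factor $1+\varepsilon$ is attained with probability at least $1/2$, using $K^{M+1}$ exact trainings on at most $M$ instances each and $K^{M+1}N$ loss evaluations.*

## 4. Hardness of Approximation

We now show that Theorem 4 is optimal when $K$ is part of the input (proven in Appendix B).

**Theorem 6.** *There is an absolute constant $c>0$ such that the following hold for all fixed $\rho,\varepsilon>0$.*

1. *It is NP-hard to approximate $\mathrm{OPT}$ within $1+\beta/e-\varepsilon$, even on anchored problems with linear models and a smooth convex loss.*
2. *It is NP-hard to approximate $\mathrm{OPT}$ within $1+c\beta$, even when the losses $\ell_{ik}$ are convex and do not depend on $k$.*

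## 5. Conclusion

Unless P = NP, the best polynomial time factor for anchored mixtures is exactly $1+\beta/e$. Without anchoring it lies between $1+\beta/e$ and $1+\beta$. For a shared architecture it lies between $1+c\beta$ and $1+\beta/e$. The exact constants in these two cases remain open, as does a practical algorithm attaining the threshold. Our results concern the training objective (1), and we make no claim about arbitrary approximately submodular functions.

# Appendix

## A. Proofs of the Results in Section 3

### A.1. Rigidity and Localization

*Proof of Theorem 2.* Drop the indices and put $\nu=\|\theta\|$. We first show that
$$\beta f(\theta)\ge r+(1/r-1)\nu^2.\tag{5}$$
If $\nu\le r$ or $r=1$, the right side is at most $2r-r^2$, and (2) applies. Otherwise $\beta=2/r-1$ and $\nu^2/r\ge r$, so (5) follows from $f(\theta)\ge\nu^2$.

(1) The Lipschitz condition gives $\tilde f(\theta)\ge\ell(0)-2\nu+\nu^2/r\ge\ell(0)-r$ for all $\theta$. Since $\tilde f(a)\le\ell(0)$, it follows that $\|a\|\le2r$. By (5),
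$$s(\theta)=\beta f(\theta)+\ell(\theta)+\nu^2-\ell(0)\ge\tilde f(\theta)-(\ell(0)-r)\ge\tilde f(\theta)-\tilde f(a).$$
Finally, $\tilde f$ is strongly convex with modulus $2/r-1\ge1/r$, which gives the last inequality of part 1.

(2) The condition $u(\theta)>0$ means $3\gamma(\theta)>\beta f(\theta)$. With $\gamma(\theta)\le2\nu-\nu^2$ and (5), it yields $6\nu>\nu^2/r$. Hence $\nu<6r$.

(3) Since $s\ge0$, we have $f_{ik}(0)\le(1+\beta)\min_\theta f_{ik}(\theta)$. Evaluating every part at $\theta=0$ gives
$$G(\mathbb S)\le(1+\beta)\sum_i\min_{k,\theta}f_{ik}(\theta)\le(1+\beta)\,\mathrm{OPT}.\qquad\square$$

### A.2. Seeds and Demands

We use the regret bound of projected subgradient descent (Zinkevich, 2003; Shalev-Shwartz & Ben-David, 2014, Chapters 14 and 21). Let $\phi_1,\dots,\phi_n$ be convex, with subgradients of norm at most $\Lambda$ on a closed convex set that lies within distance $R$ of the starting point. With step size $R/(\Lambda\sqrt n)$, the iterates satisfy
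$$\sum_j\phi_j(\xi_j)\le\sum_j\phi_j(\xi)+\Lambda R\sqrt n\tag{6}$$
for every $\xi$ in the set. This holds even if $\phi_j$ depends on $\xi_1,\dots,\xi_j$.

On $B$, the functions $f_{ik}$ and $\tilde f_{ik}$ are convex with subgradients of norm at most $14$. By (6) and Jensen's inequality, GD on $n$ copies of one such function, or of an average of them, minimizes it over $B$ up to an error of $84r/\sqrt n$. For $n=t$ this error is at most $\eta r$.

Now draw $i_1,\dots,i_t$ independently, with probabilities proportional to given weights $\omega_i\ge0$. Since $\xi_j$ is independent of $i_j$, taking expectations in (6) gives the same error bound, in expectation, for the weighted average of the $f_{ik}$. Some sequence does at least as well as the expectation. Thus, for all weights $\omega_i\ge0$ and every $\theta^*\in B$, some $\theta\in C_k$ satisfies
$$\sum_i\omega_i\gamma_{ik}(\theta)\ge\sum_i\omega_i\big(\gamma_{ik}(\theta^*)-\eta r\big).\tag{7}$$

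*Proof of Proposition 3.* Drop the index $k$, and let a star denote evaluation at $\theta^*$. Let $S=\{i\in A:\omega_i>0,\ u_i^*>\pi_i\}$. The claim is trivial if $S$ is empty. Otherwise $\theta^*\in B$ by Theorem 2(2). It suffices to exhibit one candidate of Demand with the required value.

**Case 1: $s_i^*\ge2\eta r$ for all $i\in S$.** Then $\gamma_i^*-\eta r\ge u_i^*$ on $S$. The seed given by (7), with the weights restricted to $S$, has the required value.

**Case 2: $s_j^*<2\eta r$ for some $j\in S$.** Theorem 2(1) gives $\|\theta^*-a_j\|\le2\sqrt\eta\,r$ and $\|\hat a_j-a_j\|\le\sqrt{2\eta}\,r$. Therefore, for every $i$,
$$|\gamma_i(\hat a_j)-\gamma_i^*|\le14(2+\sqrt2)\sqrt\eta\,r<r/50.\tag{8}$$
For $i\in S$, (4) and (2) give
$$\gamma_i^*-\pi_i\ge\beta f_i^*-s_i^*-(1-e^{-2})\beta f_i^*\ge r/e^2-s_i^*.$$
Also, $u_i^*>\pi_i$ means $2(\gamma_i^*-\pi_i)>s_i^*$. Adding the two inequalities yields $\gamma_i^*-\pi_i>r/(3e^2)>r/25$.

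By (8), it follows that $S\subseteq T_j$. Again by (8), $\gamma_i^*\ge\pi_i$ for all $i\in T_j$. So the model $\theta$ trained on $T_j$ satisfies
$$\sum_{i\in T_j}\omega_i(\gamma_i(\theta)-\pi_i)+\frac{84rN}{\sqrt J}\ge\sum_{i\in T_j}\omega_i(\gamma_i^*-\pi_i)\ge\sum_{i\in S}\omega_i(u_i^*-\pi_i).\qquad\square$$

### A.3. Rounding with Restricted Prices

Part 2 below is the familiar $1-1/e$ bound for independent rounding, strengthened by replacing $(x-p)_+$ with the larger function $\psi(x,p)$.

**Lemma 7.**

1. *For $x\in[0,1]$, the function $\psi(x,\cdot)$ is convex with slopes in $[-1,0]$, and $p+\psi(x,p)\ge x$.*
2. *For independent random variables $X_k\in[0,1]$, with the maximum of an empty family taken as $0$,*
$$\mathbb E\max_kX_k\ge\tau\min_{p\in[0,1]}\Big[p+\sum_k\mathbb E\,\psi(X_k,p)\Big].$$

*Proof.* (1) If $x\le\tau$, then $\psi(x,p)=(x-p)_+$. Otherwise the slope is $-1$ on $[0,\tau]$ and $-e(x-\tau)\in[-1,0]$ on $[\tau,1]$. In both cases $\psi(x,0)=x$, which gives the inequality.

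(2) Let $\mu(x)=\sum_k\Pr[X_k>x]$, a nonincreasing function. Independence gives
$$\mathbb E\max_kX_k\ge\int_0^1(1-e^{-\mu(x)})\,dx .$$
For $p\le\tau$, the bracket in the statement equals $p+\int_p^1\mu$.

Suppose that $\mu(\tau)\le1$. Choose $p\in[0,\tau]$ with $\mu\ge1$ on $[0,p)$ and $\mu\le1$ on $(p,1]$. The claim follows from $1-e^{-\mu}\ge\tau\min(\mu,1)$.

Suppose instead that $m=\mu(\tau)>1$, and put $\sigma=\min\{1/e,\int_\tau^1\mu\}$. The choices $p=\tau$ and $p=1$ show that the minimum is at most $\tau+\sigma$. On $[0,\tau]$ we have $\mu\ge m$. On $[\tau,1]$ we have $\mu\le m$, so concavity gives $1-e^{-\mu}\ge\mu(1-e^{-m})/m$. It therefore suffices to show that
$$(1-e^{-m})(\tau+\sigma/m)\ge\tau(\tau+\sigma).$$
Both sides are affine in $\sigma\in[0,1/e]$. At $\sigma=0$ the inequality holds because $m>1$. At $\sigma=1/e$ it rearranges to $(e^m-1)/m\ge e-1$, which holds because $(e^m-1)/m$ is increasing. $\square$

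### A.4. Approximation Guarantee

*Proof of Theorem 4.* Fix optimal parameters $\theta_k^*$ and an optimal assignment $i\mapsto k(i)$. Write $f_i^*,\gamma_i^*,s_i^*,u_i^*$ for the values of instance $i$ under its optimal component. Put $Z=\beta\,\mathrm{OPT}$ and $\Sigma=\sum_is_i^*\ge0$. By Definition 1, (2) and (4),
$$\sum_i\gamma_i^*=Z-\Sigma,\qquad\sum_iu_i^*=Z-\tfrac32\Sigma,\qquad rN\le Z,\qquad\sum_iw_i\le Z.\tag{9}$$

**The case $K\le2$.** If $\theta_k^*\in B$, then (7) and (2) give a seed whose loss on the $k$-th optimal part is within a factor $1+\eta\beta$ of that of $\theta_k^*$. If $\theta_k^*\notin B$, then $u_i^*\le0$ on that part, that is, $\gamma_i^*\le\beta f_i^*/3$. The seed $0$ is then within a factor $1+\beta/3$. Both factors are below $1+\beta/e$. From now on let $K\ge3$.

**A good guess.** Let $U_k=\sum_{i:k(i)=k}(u_i^*)_+$ and $U=\sum_kU_k$. Let $k_1,k_2$ index the two largest $U_k$, and let $k_0$ index the smallest of the others. Then $U_{k_1}+U_{k_2}\ge2U/K$ and $U_{k_0}\le U/K$.

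For $k\in\{k_1,k_2\}$ with $U_k>0$, we have $\theta_k^*\in B$. Choose the seed given by (7) for unit weights on $\{i:k(i)=k,\ u_i^*>0\}$. If $U_k=0$, choose any seed. By (2),
$$\gamma_i^*-\eta r\ge(1-\eta)\gamma_i^*-\eta s_i^*\ge(1-\eta)u_i^* .$$
Since $z_i\ge0$ for all $i$, this guess satisfies
$$\sum_{i:k(i)\notin Q}z_i\ge(1-\eta)(U_{k_1}+U_{k_2}).\tag{10}$$
We analyze step 2 of the algorithm for this guess.

**The prices.** For $i\in A$ we have $W_i>w_i/e$. Hence in every round
$$0\le\pi_i\le z_i+\tau W_i=w_i-W_i/e\le(1-e^{-2})w_i,$$
and Proposition 3 applies. Moreover, every $g\le w_i$ satisfies $(g-z_i)_+/W_i\in[0,1]$ and
$$W_i\,\psi\big((g-z_i)_+/W_i,\;p_i^n\big)=\omega_i(g-\pi_i)_+ .$$
Apply Proposition 3 with $\theta^*=\theta_k^*$ for each $k\in Q$, keeping on the right only the instances with $k(i)=k$. Sum over $k$, add $\sum_{i\in A}W_ip_i^n$, and use $p+\psi(x,p)\ge x$. With (9), this gives
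$$\sum_{i\in A}W_iH_i^n(p_i^n)\ge V-\frac{84KZ}{\sqrt J},\qquad\text{where } V=\sum_{i\in A:\,k(i)\in Q}(u_i^*-z_i)_+ .$$
Each $H_i^n$ is convex and $K$-Lipschitz by Lemma 7(1). Applying (6) to each price, and using $\sum_{i\in A}W_i\le Z$, we obtain
$$\sum_{i\in A}W_i\min_p\frac1J\sum_{n=1}^JH_i^n(p)\ge V-\frac{85KZ}{\sqrt J}\ge V-\frac Z{10K}.\tag{11}$$

**The rounding.** For the random parameters of step 2(c) and $i\in A$, let $X_{ik}=(\gamma_{ik}(\theta_k)-z_i)_+/W_i$. These variables are independent across $k\in Q$, and
$$p+\sum_{k\in Q}\mathbb E\,\psi(X_{ik},p)=\frac1J\sum_nH_i^n(p).$$
The gain $\max_k\gamma_{ik}(\theta_k)$ equals $z_i+W_i\max_{k\in Q}X_{ik}$ for $i\in A$, and is at least $z_i$ for the other instances. By (3), Lemma 7(2) and (11), the total gain $\Gamma=\sum_ib_i-F(\Theta)$ of the recorded $\Theta$ satisfies
$$\Gamma\ge\sum_iz_i+\tau V-\frac Z{10K}.$$

Every $i$ with $k(i)\in Q$ contributes at least $\tau(u_i^*)_+$ to $\sum_iz_i+\tau V$. Indeed, it contributes $z_i+\tau(u_i^*-z_i)_+$ if $i\in A$, and $z_i\ge\tau w_i$ otherwise. With (10),
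$$\Gamma+\frac Z{10K}\ge\tau U+\Big(\frac1e-\eta\Big)(U_{k_1}+U_{k_2})-\tau U_{k_0}\ge\tau U+\Big(\frac3e-1-2\eta\Big)\frac UK\ge\zeta U,$$
where $\zeta=\tau+1/(10K)$. Since $K\ge3$, we have $\zeta<2/3$. By (9), $U\ge Z-\frac32\Sigma$, and so
$$F(\Theta)-\mathrm{OPT}=Z-\Sigma-\Gamma\le\Big(1-\zeta+\frac1{10K}\Big)Z-\Big(1-\frac{3\zeta}2\Big)\Sigma\le\frac Ze .$$
Thus $G(\widehat{\mathbb S})\le F(\Theta)\le(1+\beta/e)\,\mathrm{OPT}$.

**Running time.** There are at most $K^3(N^t+1)^2$ guesses. Each makes at most $JK$ calls to Demand, and each call examines at most $N^t+N+1$ candidates. The conditional expectations in step 2(c) are sums of expected minima of independent variables with at most $J$ values each. They are computed exactly by multiplying tail probabilities. $\square$

### A.5. Few Components

*Proof of Proposition 5.* Draw $M$ instances uniformly with replacement. For each of the $K^M$ ways to label them with components, train each component on its samples, using $\theta_k=0$ if it has none. Return the parameters with the least $F$.

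Every average of the $f_{ik}$ is $1$-strongly convex. Its minimizer lies in the unit ball, because outside that ball the regularizer has radial slope greater than $2$. On the unit ball, each $f_{ik}$ is $4$-Lipschitz.

Replacing one of $n$ samples changes the empirical average by a $(4/n)$-Lipschitz function. So it moves the minimizer by at most $4/n$, and any loss value by at most $16/n$. The expected generalization gap equals the expected change in the loss of a sample when that sample is replaced (Shalev-Shwartz & Ben-David, 2014, Theorem 13.2). Hence training on $n\ge1$ uniform samples from an optimal part has expected excess loss at most $16/n\le32/(n+1)$ per instance of that part. The bound $32/(n+1)$ also holds for $n=0$, since $\gamma_{ik}\le1$.

Under the correct labeling, a nonempty optimal part $S_k^*$ receives $n_k\sim\mathrm{Bin}(M,|S_k^*|/N)$ samples, and $\mathbb E[1/(n_k+1)]\le N/((M+1)|S_k^*|)$. Therefore
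$$\mathbb E[F-\mathrm{OPT}]\le\frac{32KN}{M+1}\le\frac{\varepsilon N}{2\rho}\le\frac\varepsilon2\,\mathrm{OPT}.$$
Markov's inequality completes the proof. $\square$

## B. Proofs of the Results in Section 4

A problem that satisfies our assumptions for some $\rho'\le\rho$ also satisfies them for $\rho$. Since $\beta$ is continuous, we may decrease $\rho$ slightly and assume that $\sqrt\rho$ is rational. We write $\mathbf e_j$ for the standard basis vectors.

### B.1. The Threshold $1+\beta/e$

We use the following theorem of Chan (2016). Let $H$ be a finite abelian group and $m\ge3$. Let $\mathcal P\subsetneq H^m$ contain a subgroup whose projection onto every pair of coordinates is $H^2$. Consider systems of constraints
$$(\sigma(k_1)-c_1,\dots,\sigma(k_m)-c_m)\in\mathcal P$$
on an $H$-valued assignment $\sigma$, where the variables are divided into $m$ parts and $k_j$ belongs to the $j$-th part. Let $\mathrm{val}$ be the largest satisfiable fraction of the constraints. For every $\delta>0$, it is NP-hard to distinguish $\mathrm{val}\ge1-\delta$ from $\mathrm{val}\le|\mathcal P|/|H|^m+\delta$.

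*Proof of Theorem 6(1).* Let $q$ be prime, $H=\mathbb Z_q$ and $m=q+1$. Let $\mathcal P$ consist of the vectors with a zero coordinate. It contains the subgroup
$$\{(a,\ b,\ b+a,\ \dots,\ b+(q-1)a):a,b\in\mathbb Z_q\},$$
any two coordinates of which are linearly independent forms in $(a,b)$. Constraint $i$ now has a set $V_i$ of $q+1$ distinct variables, and asks that $\sigma(k)=c_{ik}$ for some $k\in V_i$. By Chan's theorem, it is NP-hard to distinguish
$$1-\mathrm{val}\le\delta\qquad\text{from}\qquad1-\mathrm{val}\ge(1-1/q)^{q+1}-\delta.\tag{12}$$

**Construction.** Create one instance per constraint and one component per variable, and add one component that occurs in no constraint. Parameters lie in $\mathbb R^{\mathbb Z_q}$. The input $\boldsymbol x_i$ lists matrices $P_{ik}$. For $k\in V_i$, $P_{ik}$ is the cyclic shift taking $\mathbf e_{c_{ik}}$ to $\mathbf e_0$, and otherwise $P_{ik}=0$. Set $y_i=0$ and
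$$h_{\theta_k}(\boldsymbol x_i)=P_{ik}\theta_k,\qquad\ell(\hat y,y)=1/\rho-r^2+2\|\hat y-r\mathbf e_y\| .$$
The losses are nonnegative, convex and $2$-Lipschitz. The problem is anchored with $b_i=1/\rho+g$, where $g=2r-r^2=\beta/\rho$.

For $k\notin V_i$, the gain is $-\|\theta\|^2\le0$. For $k\in V_i$, it is $\varphi_{c_{ik}}(\theta)$, where
$$\varphi_j(\theta)=2r-2\|\theta-r\mathbf e_j\|-\|\theta\|^2 .$$

**A model cannot profit from mixing values.** We claim that for all $\theta$,
$$\sum_j\varphi_j(\theta)_+\le g.\tag{13}$$
Fix $T\subseteq\mathbb Z_q$ of size $n\ge1$. The function $\sum_{j\in T}\varphi_j$ is concave. It is invariant under permuting the coordinates in $T$ and under negating those outside $T$. By averaging, it suffices to bound it at $\theta=(x/n)\sum_{j\in T}\mathbf e_j$ for $x\in\mathbb R$. There $\|\theta\|^2=x^2/n$, and for $j\in T$, concavity of the square root gives
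$$\|\theta-r\mathbf e_j\|=\sqrt{(1-\tfrac1n)r^2+\tfrac1n(x-r)^2}\ge(1-\tfrac1n)r+\tfrac1n|x-r| .$$
Thus $\sum_{j\in T}\varphi_j(\theta)\le2r-2|x-r|-x^2$. This is at most $g$, because $x^2\ge r^2-2r|x-r|$ and $r\le1$. So (13) holds. In particular $f_{ik}\ge1/\rho$, as our assumptions require.

**The optimal value.** Given $\Theta$, (13) lets us draw an assignment with $\Pr[\sigma(k)=j]\ge\varphi_j(\theta_k)_+/g$ for all $k$ and $j$. Constraint $i$ is then satisfied with probability at least $\max_k\gamma_{ik}(\theta_k)/g$. Hence the total gain is at most $gN\,\mathrm{val}$.

Conversely, take a best assignment $\sigma$, set $\theta_k=r\mathbf e_{\sigma(k)}$, and leave the extra component at $0$. Satisfied constraints gain $g$, and all others gain at least $0$. Therefore
$$\mathrm{OPT}=\frac N\rho\big(1+\beta(1-\mathrm{val})\big).$$

Replacing $\|\cdot\|$ in the loss by $(\|\cdot\|^2+\delta^2)^{1/2}$ makes it smooth. This preserves the assumptions and anchoring, and raises $\mathrm{OPT}$ by at most $2\delta N$. The ratio between the resulting bounds on $\mathrm{OPT}$ in the two cases of (12) tends to $1+\beta/e$ as $q\to\infty$ and $\delta\to0$. $\square$

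### B.2. A Shared Architecture

Petrank (1994) shows that, for some absolute $\delta\in(0,1)$, the following is NP-hard. Given a graph and an integer $K$, distinguish the case where some $K$ vertices cover all edges from the case where any $K$ vertices miss at least a $\delta$ fraction of them.

*Proof of Theorem 6(2).* Let $\nu=\delta r/4$, and give each component one parameter per vertex. For each edge $i=\{v,v'\}$ and every $k$, set
$$\ell_{ik}(\theta)=1/\rho+2\,\mathrm{dist}\big(\theta,\ \mathrm{conv}\{\nu\mathbf e_v,\nu\mathbf e_{v'}\}\big).$$
These losses are convex and satisfy our assumptions. Placing the models at $\nu\mathbf e_v$, for $v$ in a cover of size $K$, gives $\mathrm{OPT}\le N(1/\rho+\nu^2)$.

Conversely, given $\Theta$, let $v_k$ index a largest coordinate of $\theta_k$. Suppose that $\theta_k$ is at distance less than $\nu/4$ from the segment of an edge. Then the coordinate of some endpoint exceeds $\nu/4$, while all coordinates outside the edge are below $\nu/4$. So $v_k$ covers that edge. If any $K$ vertices miss a $\delta$ fraction of the edges, it follows that $\mathrm{OPT}\ge N(1/\rho+\delta\nu/2)$.

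Since $\nu^2\le\min(\delta\nu/4,\,1/\rho)$ and $\beta\le2\rho r$, the ratio of the two bounds is at least $1+\rho\delta\nu/8\ge1+\delta^2\beta/64$. The claim follows with $c=\delta^2/100$. $\square$
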